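# A Short Proof of Corrected Conditions for Persistency of Excitation with Step and ReLU Activation Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lekang and Lamperski stated that a layer of step or ReLU units is persistently exciting along a bounded continuous trajectory that, in every time window, crosses all activation hyperplanes at nondegenerate borders and, for ReLUs, passes a rank test. This paper shows that both statements are false as printed, and proves corrected versions from a single identity. Under the original conditions, with each visited region occupied for positive time in the step case, the Gramian of every window is positive definite. Persistency of excitation follows, with an explicit constant, if the conditions hold with a margin independent of the window and, for ReLUs, the trajectory is uniformly continuous.

## I. Introduction

Persistency of excitation is the standard hypothesis under which adaptive estimators recover unknown parameters. For a bounded, piecewise continuous regressor $V_t$, the error of the gradient estimator obeys
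$$\dot{\tilde\theta}_t=-V_tV_t^\top\tilde\theta_t. \tag{1}$$
This system is uniformly asymptotically stable exactly when $V_t$ is persistently exciting [1], [2].

Several works turn this hypothesis into something that can be checked. For linear systems, it can be read from the spectrum of the input [3]. For radial basis functions, it follows when the trajectory spends a fixed minimum time near each center in every window [4], and periodic orbits are treated in [5]. For neural networks, [6] derives excitation conditions from linear independence of the hidden units, and [7] designs inputs that make the hidden weights of certain ReLU networks locally observable.

The closest work, and the subject of this paper, is that of Lekang and Lamperski [8]. Their Theorems 1 and 2 assert persistency of excitation for step and ReLU layers under geometric conditions recalled in Section III-C. Their proof treats one window at a time, and then takes the excitation level to be the smallest Gramian eigenvalue over all windows. That infimum can be zero: the trajectory $x_t=\cos t-1+e^{-t}$ is a counterexample to both theorems. **The theorems of [8] therefore cannot be proved at their printed strength.** This paper proves the following instead.

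- Theorem 1 recovers what the argument of [8] does establish, positive definiteness in each window, under weaker hypotheses.
- Theorem 2 gives persistency of excitation when those hypotheses hold with a uniform margin and, for ReLUs, the trajectory is uniformly continuous.
- Theorem 3 shows that, for positive definiteness with ReLUs, the rank test is needed in only one region, provided the trajectory reaches the interior of each visited region.

Theorems 1 and 2 come from one formula, which writes each coordinate vector as a combination of regressor values. It covers both activations, and it replaces the splitting of the integral, the nullspace comparison and the two inductions in [8]. Bounding its coefficients gives the uniform constant.

The idea of isolating one unit by comparing the two sides of its hyperplane is not new. It underlies [8] and the usual independence proofs for ReLU functions [9], [10], and it is applied to binary activation patterns in [11, Lemma 5.3]. Passing from a pointwise bound to an integral bound by uniform continuity is also standard; see [12], which discusses the obstruction from narrowing pulses as well. The proofs below do not depend on any of these works.

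Sections II and III fix notation and definitions. Section IV states the results, Section V gives the counterexample and an application to tracking, and Section VI concludes. The appendices contain the proofs of the theorems.

## II. Notation

Write $[N]=\{1,\dots,N\}$, and let $e_i$ be the $i$th coordinate vector of $\mathbb R^N$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the $\ell^1$, Euclidean and Frobenius norms. The Lebesgue measure of a set of times $\mathcal T$ is $|\mathcal T|$. Symmetric matrices are ordered by $\preceq$. An empty sum is zero, and an empty matrix has rank zero.

## III. Setup

### A. Activation Functions

For $i\in[N]$, let $\ell_i(x)=w_i^\top x+b_i$ with $w_i\in\mathbb R^n\setminus\{0\}$, and let the hyperplanes $H_i=\{\ell_i=0\}$ be distinct. The regressor $\phi:\mathbb R^n\to\mathbb R^N$ has components of one of the two forms
$$\phi_i(x)=c_i\,\mathbf 1\{\ell_i(x)>0\}\quad\text{(step, }c_i>0),\qquad \phi_i(x)=\max\{\ell_i(x),0\}\quad\text{(ReLU)}.$$
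Let $W=[w_1\ \cdots\ w_N]$. For $S\subseteq[N]$, the matrix $W_S^\top$ has rows $w_j^\top$, $j\in S$.

### B. Persistency of Excitation

Throughout, $x:[0,\infty)\to\mathbb R^n$ is continuous and stays in a compact set $\mathcal B$. A *window* is an interval $J=[\tau,\tau+T]$ with $\tau\ge0$ and $T>0$. Its Gramian is
$$G_J=\int_J\phi(x_t)\phi(x_t)^\top dt.$$
The signal $\phi(x_t)$ is *persistently exciting* if there are $T,\alpha_1,\alpha_2>0$ such that
$$\alpha_1I_N\preceq G_J\preceq\alpha_2I_N\quad\text{for every window }J\text{ of length }T. \tag{2}$$
The upper bound always holds with $\alpha_2=T\sup_{\mathcal B}\|\phi\|_2^2$, so only the lower bound needs proof.

### C. Activation Geometry

For $S\subseteq[N]$ and a given window $J$, define
$$\mathcal A_S=\{x:\ \ell_j(x)>0\iff j\in S\},\qquad \mathcal T_S=\{t\in J:\ x_t\in\mathcal A_S\}.$$
The region $\mathcal A_S$ is *visited* if $\mathcal T_S\ne\emptyset$ in the ReLU case, and if $|\mathcal T_S|>0$ in the step case. The positive-time convention is tacit in [8], and Remark 1 shows that it is needed.

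The set $S$ *passes the rank test* if there are times $t_1,t_1',\dots,t_M,t_M'\in\mathcal T_S$ such that
$$\operatorname{rank}(W_S^\top D)=\operatorname{rank}(W_S^\top),\qquad D=[\,x_{t_1}-x_{t_1'}\ \cdots\ x_{t_M}-x_{t_M'}\,]. \tag{3}$$
The empty set passes with $M=0$.

In [8], the trajectory runs through a finite sequence of visited regions $\mathcal A_{S_1},\dots,\mathcal A_{S_L}$ during $J$, subject to these conditions:

1. Every hyperplane is crossed: each $i\in[N]$ enters or leaves the active set at some step of the sequence.
2. Every border crossed is nondegenerate: the closures of consecutive regions meet in dimension $n-1$.
3. For ReLUs only, every $S_s$ passes the rank test.

Theorems 1 and 2 of [8] assert that (2) follows if these conditions hold in every window of some fixed length.

Under condition 2, consecutive active sets differ in exactly one index. Indeed, if they differed in both $i$ and $j$, the border would lie in $H_i\cap H_j$, which has dimension at most $n-2$.

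Call $S$ a *base for $i$* in $J$ if $i\notin S$, both $\mathcal A_S$ and $\mathcal A_{S\cup\{i\}}$ are visited, and, in the ReLU case, $S$ passes the rank test. The conditions above give every index a base: take a step at which $i$ changes, and let $S$ be the smaller of the two active sets.

## IV. Theoretical Results

### A. Main Results

**Theorem 1.** *If every $i\in[N]$ has a base in the window $J$, then $G_J$ is positive definite. In particular, this holds under conditions 1–2 for steps and conditions 1–3 for ReLUs.*

*Proof:* See Appendix I.

**Theorem 2.** *Fix $T,\delta>0$.*

*(a) (Step.) Suppose that in every window of length $T$, every $i$ has a base $S$ with $|\mathcal T_S|\ge\delta$ and $|\mathcal T_{S\cup\{i\}}|\ge\delta$. Then (2) holds with*
$$\alpha_1=\frac{\delta\min_jc_j^2}{4N}.$$

*(b) (ReLU.) Let $x$ be uniformly continuous. Suppose that in every window of length $T$, every $i$ has a base $S$ such that*

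- *$\ell_i(x_t)\ge\delta$ for some $t\in\mathcal T_{S\cup\{i\}}$, and*
- *(3) holds with $M\le n$ and with every nonzero singular value of $W_S^\top D$ at least $\delta$.*

*Put*
$$K=\|W\|_F\operatorname{diam}\mathcal B,\qquad \eta=\frac{\delta}{2\sqrt N\,(1+\sqrt n\,K/\delta)},$$
*and choose $h\in(0,T]$ such that $\|W\|_F\|x_t-x_{t'}\|_2\le\eta/2$ whenever $|t-t'|\le h$. Then (2) holds with $\alpha_1=h\eta^2/4$.*

*Proof:* See Appendix I.

In any single window, the conditions of [8] already supply such a $\delta$. For steps this is immediate. For ReLUs, $\ell_i>0$ on $\mathcal A_{S\cup\{i\}}$, and $D$ can be reduced to at most $n$ columns without changing the rank in (3). Thus the correction asks only that $\delta$ be independent of the window and, for ReLUs, that $x$ be uniformly continuous. A bounded velocity suffices for the latter.

### B. Proof Sketch

Let $S$ be a base for $i$, and let $y$ be a trajectory point in $\mathcal A_{S\cup\{i\}}$. The coordinates of $\phi(y)$ in $S$ can be reproduced by combining regressor values observed in $\mathcal A_S$. For steps one value is enough, and for ReLUs the rank test provides the combination. Subtracting it from $\phi(y)$ leaves a positive multiple of $e_i$. Hence the observed values span $\mathbb R^N$, and the margin $\delta$ bounds the coefficients.

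### C. Extension to a Single Rank Test

**Theorem 3.** *Let $\phi$ consist of ReLUs, and let conditions 1–2 hold in $J$. Suppose that each $\mathcal A_{S_s}$ contains a point $x_t$, $t\in J$, lying on none of the hyperplanes. If at least one $S_s$ passes the rank test, then $G_J$ is positive definite. In particular, no rank test is needed if some $S_s$ is empty.*

*Proof:* See Appendix II.

## V. Examples

### A. Failure of the Original Statements

**Proposition 1.** *Let $n=N=1$, $\ell_1(x)=x$, and*
$$x_t=\cos t-1+e^{-t}.$$
*Conditions 1–3 hold in every window of length $2\pi$. However, $\phi(x_t)$ is not persistently exciting for either activation.*

*Proof:* The trajectory is analytic and stays in $[-2,1]$. Its zeros are simple. Indeed, $x_t=\dot x_t=0$ would give $(1-e^{-t})^2+e^{-2t}=1$, hence $t=0$, whereas $x_0=1$.

The trajectory is positive at even multiples of $\pi$ and negative at odd multiples. So in every window of length $2\pi$, it crosses $H_1=\{0\}$ a finite, nonzero number of times and spends positive time on each side. The border has dimension $0=n-1$. The set $\{1\}$ passes the rank test because $x$ is not constant on any interval. Thus conditions 1–3 hold.

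Now write $t=2\pi k+s$ with $k\ge0$ an integer and $|s|\le\pi$. If $x_t>0$, then
$$2s^2/\pi^2\le1-\cos s<e^{-t}\le e^{\pi-2\pi k}.$$
The unit is therefore active for a time $O(e^{-\pi k})$ in the $k$th period, and these times are summable. Since $\phi(x_t)$ is bounded, $\int_0^\infty\phi(x_t)^2dt<\infty$. Hence $G_{[\tau,\tau+T]}\to0$ as $\tau\to\infty$, for every $T$. ∎

Parameter convergence also fails here. With $V_t=\phi(x_t)$, the solution of (1) is $\tilde\theta_0\exp(-\int_0^t\phi(x_u)^2du)$, which has a nonzero limit whenever $\tilde\theta_0\ne0$.

*Remark 1.* For steps, instantaneous visits cannot be counted even in Theorem 1. Take $\ell_1(x)=x$, $\ell_2(x)=1-x$ and $x_t=\sin^2t$. Each unit switches off at isolated instants, one at a time. Yet $\phi(x_t)=(c_1,c_2)^\top$ almost everywhere, so every Gramian is singular.

*Remark 2.* Uniform continuity cannot be dropped from Theorem 2(b). Take $n=N=1$ and $\ell_1(x)=x$. Let $x_t=-1$, except for a triangular pulse of width $2^{-k}$ reaching the value $1$ at each integer $k\ge1$. The other hypotheses hold with $S=\emptyset$, $T=2$ and $\delta=1$, but $\phi(x_t)^2$ is integrable on $[0,\infty)$.

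### B. Tracking a Periodic Reference

When the trajectory approaches a periodic one, no margin has to be computed.

**Corollary 1.** *Let $\bar x$ be continuous and periodic, and let it satisfy the hypotheses of Theorem 1 or Theorem 3 in some window. Suppose that $x_t-\bar x_t\to0$. In the step case, suppose also that either $x=\bar x$ or $\bar x$ spends zero time on the hyperplanes. Then $\phi(x_t)$ is persistently exciting.*

*Proof:* See Appendix II.

This covers the first simulation in [8], which has four ReLUs with
$$\ell_1=2x_1+x_2+1,\qquad \ell_2=x_1-2x_2+2,$$
$$\ell_3=\tfrac32x_1-\tfrac12x_2+\tfrac52,\qquad \ell_4=\tfrac12x_1+2x_2+3.$$
The reference state there is the position and velocity of the system $4/(s+2)^2$ driven by $10\sin(t/2)$. It converges to a periodic motion around the ellipse $x_1^2+4x_2^2=(160/17)^2$.

The four lines meet pairwise at
$$(-\tfrac45,\tfrac35),\quad(-\tfrac65,\tfrac75),\quad(\tfrac27,-\tfrac{11}7),\quad(-\tfrac85,\tfrac15),\quad(-\tfrac{10}3,-\tfrac23),\quad(-2,-1).$$
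All six points satisfy $x_1^2+4x_2^2<13$, so they lie strictly inside the ellipse. Each line therefore cuts the ellipse transversally, and no two lines cut it at the same point. This gives conditions 1–2 over two periods. Every arc of an ellipse contains three noncollinear points, which gives condition 3. By Corollary 1, $\phi(x_t)$ is persistently exciting for every continuous trajectory whose tracking error from this reference tends to zero.

## VI. Conclusion

The conditions of [8], read with positive visiting times for steps, make each Gramian positive definite. They do not keep its eigenvalues away from zero as the window moves. A uniform margin, together with uniform continuity for ReLUs, restores persistency of excitation. Both the single-window and the uniform statement follow from one explicit formula for the coordinate vectors.

## Appendix I. Proofs of Theorems 1 and 2

### A. The Identity

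Let $S$ be a base for $i$ in $J$, and take trajectory points $y\in\mathcal A_{S\cup\{i\}}$ and $z\in\mathcal A_S$ from that window. For steps, put $M=0$. For ReLUs, (3) says that $W_S^\top D$ and $W_S^\top$ have the same column space, so some $\lambda\in\mathbb R^M$ solves
$$W_S^\top D\lambda=W_S^\top(y-z). \tag{4}$$
In both cases,
$$\boxed{\ \phi(y)-\phi(z)-\sum_{k=1}^M\lambda_k\big(\phi(x_{t_k})-\phi(x_{t_k'})\big)=\phi_i(y)\,e_i.\ } \tag{5}$$
To check this, take a coordinate $j$. If $j\in S$, unit $j$ is active at every point in (5), so the left side is $c_j-c_j=0$ for steps and is zero by (4) for ReLUs. If $j\notin S$, then $\phi_j$ vanishes on $\mathcal A_S$. Only $\phi_j(y)$ remains, and it is zero unless $j=i$.

### B. Proof of Theorem 1

If $v^\top G_Jv=0$, then $v^\top\phi(x_t)=0$ for almost every $t\in J$. It follows that $v^\top\phi$ vanishes at every point in (5). For ReLUs this is by continuity, and for steps it is because $\phi$ is constant on each region and visits have positive duration. Multiplying (5) by $v^\top$ gives $\phi_i(y)v_i=0$, where $\phi_i(y)>0$. Every $i$ has a base, so $v=0$. ∎

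### C. Proof of Theorem 2

Fix a window $J$ of length $T$ and a unit vector $v$. Choose $i$ with $|v_i|\ge1/\sqrt N$, and take the base $S$ from the hypothesis.

(a) By (5), the constant values of $v^\top\phi$ on $\mathcal A_S$ and $\mathcal A_{S\cup\{i\}}$ differ by $c_iv_i$. One of them has magnitude at least $c_i/(2\sqrt N)$, and it is held for time at least $\delta$. Hence $v^\top G_Jv\ge\delta c_i^2/(4N)$.

(b) Choose $y$ with $\phi_i(y)\ge\delta$. The least-norm solution of (4) satisfies $\|\lambda\|_2\le K/\delta$, so $\|\lambda\|_1\le\sqrt n\,K/\delta$. Multiplying (5) by $v^\top$ gives
$$\frac{\delta}{\sqrt N}\le2\Big(1+\frac{\sqrt n\,K}{\delta}\Big)\max_{t\in J}|v^\top\phi(x_t)|,$$
so the maximum is at least $\eta$. The map $\phi$ is Lipschitz with constant $\|W\|_F$. Therefore $|v^\top\phi(x_t)|\ge\eta/2$ on a subinterval of $J$ of length $h$ containing a maximizer, and $v^\top G_Jv\ge h\eta^2/4$. ∎

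## Appendix II. Proofs of Theorem 3 and Corollary 1

### A. Proof of Theorem 3

Suppose that $v^\top G_Jv=0$, so that $v^\top\phi(x_t)=0$ on $J$ by continuity. The affine function $p_S=\sum_{j\in S}v_j\ell_j$ equals $v^\top\phi$ on $\mathcal A_S$, and so it vanishes at $x_t$ for all $t\in\mathcal T_S$.

Let $S$ be a member of the sequence that passes the rank test, and let $v_S=(v_j)_{j\in S}$. Taking differences gives $v_S^\top W_S^\top D=0$, and (3) then gives $v_S^\top W_S^\top=0$. Thus $p_S$ is constant, and hence identically zero.

Now suppose that $p_S\equiv0$, and that $S'$ is next to $S$ in the sequence and differs from it in the index $i$. Then $p_{S'}=\pm v_i\ell_i$. This function vanishes at a trajectory point outside $H_i$, so $v_i=0$ and $p_{S'}\equiv0$. Repeating the step in both directions along the sequence reaches every index, by condition 1. Hence $v=0$. ∎

### B. Proof of Corollary 1

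Let $P$ be a period of $\bar x$, and let $\bar G$ be the Gramian of $\bar x$ over $[0,P]$. The given window is covered by some number $m$ of periods, so its Gramian is at most $m\bar G$. By Theorem 1 or Theorem 3, $\bar G$ is therefore positive definite.

The hypotheses give $\phi(x_{kP+t})\to\phi(\bar x_t)$ as $k\to\infty$, for almost every $t\in[0,P]$. By bounded convergence, there is an integer $k_0\ge0$ such that $G_{[kP,(k+1)P]}\succeq\bar G/2$ for all $k\ge k_0$. Every window of length $(k_0+2)P$ contains one of these intervals. Thus (2) holds with $T=(k_0+2)P$ and $\alpha_1=\lambda_{\min}(\bar G)/2$. ∎
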